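# Exact Deviation Exponents for the Missing Mass with Given Weighted Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanloo (2014) proposed the weighted variance $\underline\sigma^2$ as the quantity that should drive a Bernstein inequality for the missing mass. We determine the best deviation exponents that follow from $\underline\sigma^2\le s$, leading constants included, as $s\to0$.

Small upper deviations obey Bennett's inequality with the sample size $n$ replaced by $n/\log(1/s)$, and a uniform distribution shows that this cannot be improved. Lower deviations undergo a phase transition. When the deviation size $\epsilon$ passes $s$, the exponent gains a factor of order $\log(1/s)$, and the least concentrated distributions near the transition must have weights of very different sizes. Lower deviations of size $\sqrt s$ never occur. As a consequence, we find when the almost linear exponent $n\epsilon/\log(1/\epsilon)$ claimed in earlier work is valid, and with which constants.

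## 1. Introduction

We study how strongly the missing mass concentrates when only a bound on its weighted variance is known. Let $(w_i)$ be a probability distribution on a finite or countable set, and draw $n$ independent observations from it. Let $Y_i$ indicate that outcome $i$ is not drawn, so that $q_i:=\mathbb E[Y_i]=(1-w_i)^n$. The missing mass and its weighted variance are
$$Y=\sum_i w_iY_i,\qquad \underline\sigma^2=\sum_i w_i\,q_i(1-q_i).$$
Since $q_i^2=(1-w_i)^{2n}$, the weighted variance is the expected amount of missing mass removed by doubling the sample. It tends to zero with $n$ for every fixed distribution.

Khanloo (2014) asked for the largest exponents in bounds of the form
$$\mathbb P(Y-\mathbb E[Y]\ge\epsilon)\le e^{-n\eta_u},\qquad \mathbb P(Y-\mathbb E[Y]\le-\epsilon)\le e^{-n\eta_l},$$
and introduced $\underline\sigma^2$ in order to obtain exponents of Bernstein type. We find the largest exponents that hold over the class $\underline\sigma^2\le s$, up to a factor $1+o(1)$ as $s\to0$.

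**The Question and the Answer.** McAllester and Ortiz (2003) and Berend and Kontorovich (2013) proved distribution-free bounds with exponents proportional to $\epsilon^2$; see also Chandra and Thangaraj (2019). Ben-Hamou, Boucheron and Ohannessian (2017) and Skorski (2020) gave bounds that adapt to the distribution. Mourtada (2025) gave high-probability bounds on $Y$ itself.

Khanloo (2014, 2015) and Khanloo and Haffari (2015) claimed distribution-free exponents of order $\epsilon/\log(1/\epsilon)$. Their method compares $Y$ with a mixture whose weights lie within a factor two of a threshold. Skorski (2020) suspected a mistake, and the claims do conflict with the central limit theorem for empty cells (Weiss, 1958). This leaves open what the weighted variance actually implies.

Write $L=\log(1/s)$ and $h(u)=(1+u)\log(1+u)-u$. For small upper deviations the optimal exponent is $(s/L)\,h(\epsilon/s)$. For lower deviations it passes through the following regimes, where $\kappa\approx3.20$ and $r_*\approx1.42$ come from an explicit minimization.

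| Deviation size | Optimal $\eta_l$ | Extremal weights |
|---|---|---|
| $\epsilon\le s$ | $(s/L)\,h(-\epsilon/s)$ | about $L/n$ |
| $s<\epsilon\le r_*s$ | $s/L+\kappa(\epsilon-s)$ | two scales, $L/n$ and $1/n$ |
| $s\ll\epsilon\le(1-\delta)\sqrt s$ | $(\epsilon^2/s)\log(\epsilon/s)$ | about $s/(\epsilon n)$, and one large weight |
| $\epsilon\ge\sqrt s$ | $\infty$ | none |

The reason for the transition is as follows. Weights of size $L/n$ are the cheapest source of fluctuations, but they contribute only about $s$ to the mean, so they cannot lower $Y$ by more than that. Any further decrease has to come from lighter weights, at a cost that is larger by a factor of order $L$.

Section 2 fixes notation and Section 3 develops the tools. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 compares them with earlier bounds, and Section 8 lists what remains open.

## 2. Definitions and Preliminaries

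We ignore point masses and zero weights, so that $0<q_i<1$. For $q\in(0,1)$ we write $x=\log(1/q)$ and $v=q(1-q)$, with subscripts when $q=q_i$. Note that
$$nw_i\le x_i\le\log(1/v_i).\tag{1}$$

For $0<s\le1/4$ and $0<\epsilon<1$, put $L=\log(1/s)$ and $r=\epsilon/s$. The worst-case deviation probabilities are
$$P_u=\sup_{w:\ \underline\sigma^2\le s}\mathbb P(Y-\mathbb E[Y]\ge\epsilon),\qquad P_l=\sup_{w:\ \underline\sigma^2\le s}\mathbb P(Y-\mathbb E[Y]\le-\epsilon).$$

Asymptotic statements refer to an arbitrary sequence of triples $(n,s,\epsilon)$ with $s\to0$. Our examples require
$$\frac{n\min\{\epsilon,\ \epsilon^2/s\}}{L}\to\infty,\tag{N}$$
which says that the Bernstein exponent in (5) below diverges. Condition (N) implies $L/n=o(\epsilon)$.

We set $h(-1)=1$ and use the elementary bounds
$$\tfrac38\min\{u,u^2\}\le\frac{u^2}{2+2u/3}\le h(u)\le u\log(1+u)\quad(u\ge0),\qquad \frac{u^2}{2}\le h(-u)\le u^2\quad(0\le u\le1).\tag{2}$$
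Also, $h(u)/u^2$ is decreasing on $(0,\infty)$.

Let $\mathrm{kl}(y\|q)$ be the relative entropy between Bernoulli distributions with means $y$ and $q$. For $0<q<1$ and $0\le y\le q$, define
$$\rho(q,y)=\frac{q-y}{v},\qquad c(q,y)=\frac{\mathrm{kl}(y\|q)}{v\,x}.$$
Suppose that outcomes which are normally missed with probability $q$ are missed only with frequency $y$. Per unit of weighted variance, $Y$ then drops by $\rho$, at an entropy cost of about $nc$. The least cost of a given drop is
$$J(r)=\inf\Big\{\sum_j\theta_j\,c(p_j,y_j):\ \theta_j\ge0,\ \sum_j\theta_j\le1,\ \sum_j\theta_j\,\rho(p_j,y_j)\ge r\Big\},$$
where the infimum runs over finite families. Finally, let
$$\kappa=\inf_{\rho(q,y)>1}\frac{c(q,y)}{\rho(q,y)-1}=\inf_{0<q<1,\ 0\le y<q^2}\ \frac{\mathrm{kl}(y\|q)}{(q^2-y)\log(1/q)}.\tag{3}$$

## 3. Negative Dependence and Change of Measure

### 3.1. Exponential Moments

**Lemma 1 [Negative Association]** (Dubhashi and Ranjan, 1998; McAllester and Ortiz, 2003). For every set $S$ of outcomes and every real $\lambda$,
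$$\mathbb E\Big[\exp\Big(\lambda\sum_{i\in S}w_iY_i\Big)\Big]\le\prod_{i\in S}\mathbb E[e^{\lambda w_iY_i}].$$

**Lemma 2 [Lower Exponential Moment].** For $\lambda\ge0$, let $F_\lambda(q)=\lambda q+x^{-1}\log(1-q+q^{1+\lambda})$. Then
$$\mathbb P(Y-\mathbb E[Y]\le-\epsilon)\le\exp\Big(-n\Big[\lambda\epsilon-\sum_iw_iF_\lambda(q_i)\Big]\Big),$$
and
$$\frac{F_\lambda(q)}{v}=\max_{0\le y\le q}\{\lambda\rho(q,y)-c(q,y)\}=\int_0^\lambda\frac{1-q^t}{1-q+q^{1+t}}\,dt.\tag{4}$$

*Proof.* The function $\Lambda_i(u)=\log\mathbb E[e^{u(q_i-Y_i)}]$ is convex and vanishes at zero. By (1),
$$\Lambda_i(\lambda nw_i)\le\frac{nw_i}{x_i}\Lambda_i(\lambda x_i)=nw_iF_\lambda(q_i).$$
Lemma 1 and Markov's inequality give the tail bound.

The concave function of $y$ in (4) is maximized at $y=q^{1+\lambda}/(1-q+q^{1+\lambda})\le q$, which gives the first identity. The second follows by differentiating $F_\lambda$ in $\lambda$. ∎

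### 3.2. Lower Bounds on Deviation Probabilities

The next lemma combines two standard devices, Poissonization and change of measure. We return to a fixed sample size by monotonicity, which avoids any prefactor depending on $n$.

**Lemma 3 [Tilting].** Fix a sign $\pm$. Consider a sequence of finitely supported distributions $w$, sample sizes $n$, thresholds $z$, targets $y_i\in[0,1]$, and numbers $\eta>0$ and $\xi\in(0,1)$. Put $t=(1\pm\xi)n$ and
$$\Delta=\pm\Big(\sum_iw_iy_i-z\Big),\qquad B=\sum_iw_i^2y_i(1-y_i),\qquad D=\sum_i\mathrm{kl}(y_i\|e^{-tw_i}).$$
Suppose that $\Delta>0$, $B=o(\Delta^2)$, $n\eta\to\infty$ and $\xi^2/\eta\to\infty$. If $D\le(C+o(1))n\eta$ for a constant $C$, then
$$\mathbb P(\pm(Y-z)\ge0)\ge e^{-(C+o(1))n\eta}.$$

*Proof.* Let $\tilde Y$ be the missing mass after $N$ observations, where $N$ is an independent Poisson variable with mean $t$. Its indicators are independent, with means $e^{-tw_i}$. Let $E=\{\pm(\tilde Y-z)\ge0\}$, and let $Q$ be the law under which the indicators are independent with means $y_i$.

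Chebyshev's inequality gives $Q(E)\ge1-B/\Delta^2\to1$. Information monotonicity for the partition $\{E,E^c\}$ gives
$$D\ge Q(E)\log\frac1{\mathbb P(E)}-\log2.$$
Hence $\mathbb P(E)\ge e^{-(C+o(1))n\eta}$.

Adding observations cannot increase the missing mass. So $E$ and $\pm(N-n)\ge0$ together imply $\pm(Y-z)\ge0$. By the Poisson tail bound in Appendix B,
$$\mathbb P(\pm(N-n)<0)\le e^{-n\xi^2/4}=o(\mathbb P(E)).\qquad∎$$

### 3.3. The Cost Function

**Lemma 4 [Shape of $J$].**

(a) The function $J$ is finite, convex and non-decreasing on $[0,\infty)$, and it vanishes on $[0,1]$.

(b) For $r>1$ we have $(r-1)h(r)\le J(r)\le r^3\log r/(r-1)$. In particular, $J(r)\sim r^2\log r$ as $r\to\infty$.

(c) The infimum (3) is positive and is attained at some $(q_*,y_*)$. With $r_*=\rho(q_*,y_*)>1$, we have $J(r)=\kappa(r-1)$ on $[1,r_*]$.

The proof is in Appendix A. Numerically, $\kappa\approx3.20$, $q_*\approx0.33$ and $r_*\approx1.42$. No proof uses these values.

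## 4. Main Results

**Theorem 1 (upper deviations).** Let
$$\eta_u=\frac sL\,h(r)+\log\frac1{1-\epsilon}-\epsilon.$$

(I) For all $n$, all $s\le e^{-2}$ and all $\epsilon\le1-s$,
$$\max\{P_u,P_l\}\le\exp\Big(-\frac{ns}{L}h(r)\Big)\le\exp\Big(-\frac{n\epsilon^2}{2L(s+\epsilon/3)}\Big).\tag{5}$$

(II) If $s\to0$ and $\limsup\epsilon<1$, then $P_u\le e^{-(1-o(1))n\eta_u}$. If (N) also holds, then
$$\log(1/P_u)\sim n\eta_u,$$
and the uniform distribution on $\lfloor n/L\rfloor$ outcomes attains this exponent. When $\epsilon\to0$ we have $\eta_u\sim(s/L)h(r)$.

Thus neither the factor $L$ nor the constant $2$ in (5) can be reduced.

**Theorem 2 (lower deviations).** Let
$$\eta_l=\frac sL\,h(-\min\{r,1\})+sJ(r).$$

(I) For all $n$, $s$ and $\epsilon$, we have $P_l\le e^{-nsJ(r)}$. Moreover, $Y>\mathbb E[Y]-\underline\sigma$ for every sample, so $P_l=0$ when $\epsilon\ge\sqrt s$.

(II) If $s\to0$, then $P_l\le e^{-(1-o(1))n\eta_l}$. If also (N) holds and $\limsup\epsilon/\sqrt s<1$, then
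$$\log(1/P_l)\sim n\eta_l.$$

For $r$ slightly above one, our extremal distributions have weights on two scales. The next theorem shows that this heterogeneity is necessary.

**Theorem 3 (comparable weights are not extremal).** Let $S$ be a set of outcomes whose weights lie in an interval $[\tau,A\tau]$ and satisfy $\sum_{i\in S}w_iv_i\le s$. Put $Y_S=\sum_{i\in S}w_iY_i$. Then, for $r>1$,
$$\mathbb P(Y_S-\mathbb E[Y_S]\le-\epsilon)\le\exp\Big(-\frac{3n\epsilon}{8A\log\frac r{r-1}}\Big).$$

At $r=1+1/L$ this exponent is at least $3ns/(8A\log(L+1))$. Under (N), the worst-case exponent is only $(1+\kappa+o(1))ns/L$. To come within a constant factor of it, the weights must therefore differ by a factor of order at least $L/\log L$. In our example they differ by a factor of order $L$.

Taking $r$ fixed in Theorems 1 and 2 gives the following.

**Corollary 1 (almost linear exponents).** Fix $r>0$ and let $s=\epsilon/r$. If $\epsilon\to0$ and $n\epsilon/\log(1/\epsilon)\to\infty$, then
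$$\log\frac1{P_u}\sim\frac{h(r)}r\cdot\frac{n\epsilon}{\log(1/\epsilon)},\qquad
\log\frac1{P_l}\sim\begin{cases}\dfrac{h(-r)}r\cdot\dfrac{n\epsilon}{\log(1/\epsilon)},&r\le1,\\[2ex] \dfrac{J(r)}r\cdot n\epsilon,&r>1.\end{cases}$$

Under the hypothesis $\underline\sigma^2\le\epsilon$, the best constants in front of $n\epsilon/\log(1/\epsilon)$ are therefore $2\log2-1$ for upper deviations and $1$ for lower deviations. Since $h(\pm r)/r\to0$ as $r\to0$, no positive constant works for either tail without a bound on $\underline\sigma^2/\epsilon$.

In the proofs we may pass to subsequences. We therefore assume that $\epsilon$ converges, that $r\to r_0\in[0,\infty]$, and that $r-1$ has constant sign.

## 5. Proof for Upper Deviations

### 5.1. The Bounds

Let $\lambda=\log(1+r)/L$, which is at most one because $s+\epsilon\le1$. Define the concave function
$$\varphi(v)=\int_0^\lambda(v^{1-t}-v)\,dt.$$
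As in Ben-Hamou et al. (2017), we apply Bennett's lemma to each term. Together with (1), it gives
$$\log\mathbb E[e^{\pm\lambda nw_i(Y_i-q_i)}]\le nw_iv_i\int_0^\lambda(e^{tnw_i}-1)\,dt\le nw_i\varphi(v_i).$$

We claim that $\varphi'(s)=\int_0^\lambda((1-t)e^{Lt}-1)\,dt$ is non-negative. The function $(1-t)e^{Lt}$ is log-concave and starts at one, so the integrand is first positive and then negative on $(0,1)$. Its integral over $[0,1]$ equals $(e^L-1-L)/L^2-1$, which is non-negative for $L\ge2$. This proves the claim.

By concavity, $\sum_iw_i\varphi(v_i)\le\varphi(\underline\sigma^2)\le\varphi(s)$. Since $\lambda\epsilon-\varphi(s)=(s/L)h(r)$, Lemma 1, Markov's inequality and (2) yield (5).

Suppose that $\epsilon\to0$. If $\epsilon\le\sqrt s$, then (2) gives $(s/L)h(r)\ge3\epsilon^2/(8L\sqrt s)$. If $\epsilon>\sqrt s$, then $\log r>L/2$, and so
$$\frac sLh(r)\ge\Big(\frac12-\frac1L\Big)\epsilon.\tag{6}$$
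In both cases $\epsilon^2=o((s/L)h(r))$. Hence $\eta_u\sim(s/L)h(r)$, and (5) is the bound required in part (II).

Now suppose that $\epsilon\to\epsilon_0\in(0,1)$, so that $\eta_u\to\log(1/(1-\epsilon_0))$. We separate the outcomes by a threshold, following the idea of Khanloo (2014). Those with $q_i\ge\sqrt s$ contribute at most
$$\sum_{i:\ q_i\ge\sqrt s}w_i(1-q_i)\le\underline\sigma^2/\sqrt s\le\sqrt s$$
to $Y-\mathbb E[Y]$. Every other outcome has $w_i>1-e^{-L/(2n)}$, so their number $H$ is at most $1+2n/L$.

A deviation of size $\epsilon$ requires that some non-empty set of these $H$ outcomes, of mass at least $\epsilon-\sqrt s$, is missed entirely. There are $2^H-1\le4^{H-1}$ non-empty sets. Therefore
$$P_u\le16^{n/L}(1-\epsilon+\sqrt s)^n=e^{-(1-o(1))n\eta_u}.$$

### 5.2. The Extremal Distribution

Assume (N), and let $w$ be uniform on $M=\lfloor n/L\rfloor\to\infty$ outcomes. Then
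$$L\le n/M\le L+O(L^2/n),\qquad \underline\sigma^2\le\mathbb E[Y]=(1-1/M)^n\le s.\tag{7}$$
It suffices to bound $\mathbb P(Y\ge s+\epsilon)$ from below.

If $\epsilon\to\epsilon_0\in(0,1)$, fix any $k=\lceil(s+\epsilon)M\rceil$ outcomes. They are all missed with probability $(1-k/M)^n=e^{-(1+o(1))n\eta_u}$, as required.

If $\epsilon\to0$, fix $\delta\in(0,1)$. We apply Lemma 3 with the plus sign, $z=s+\epsilon$, $\eta=(s/L)h(r)$, and the common target $y=s+(1+\delta)\epsilon$. Then $\Delta=\delta\epsilon$ and $B\le(s+2\epsilon)/M$. Conditions (N) and (2) give $B=o(\Delta^2)$ and $n\eta\to\infty$.

By (7), $\pi:=e^{-t/M}$ equals $se^{-b}$ with $0\le b=O(L\xi+L^2/n)$. Splitting the integral at $s$, we obtain
$$\mathrm{kl}(y\|\pi)=\int_\pi^y\frac{y-u}{u(1-u)}\,du\le\frac{s\,h((1+\delta)r)+(2\epsilon+sb)b}{1-y}.\tag{8}$$
We now choose $\xi$ so that $\xi^2/\eta\to\infty$ and $(2\epsilon+sb)b=o(s\,h(r))$.

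- If $\epsilon\le\sqrt s$, take $\xi=s^{1/5}\min\{r,1\}$. By (2), $\eta\le\min\{sr^2,\epsilon\}\le\sqrt s\min\{r,1\}^2$, so $\xi^2/\eta\to\infty$. Since $L/n=o(\epsilon)$ and $\epsilon\le\sqrt s\min\{r,1\}$, we have $b=o(\min\{r,1\})$. Thus $(2\epsilon+sb)b=o(s\min\{r,r^2\})$, which suffices by (2).
- If $\epsilon>\sqrt s$, take $\xi=\epsilon^{1/4}$. Since $\eta\le\epsilon$, we have $\xi^2/\eta\to\infty$. Here $b=o(L)$, so $(2\epsilon+sb)b=o(\epsilon L)$, which suffices by (6).

Since $h((1+\delta)r)\le(1+\delta)^2h(r)$, inequality (8) gives
$$D=M\,\mathrm{kl}(y\|\pi)\le((1+\delta)^2+o(1))\,n\eta.$$
Applying Lemma 3 and letting $\delta\downarrow0$ completes the proof of Theorem 1. ∎

## 6. Proof for Lower Deviations

### 6.1. The Finite-Sample Bounds

Let $\lambda\ge0$ be a subgradient of $J$ at $r$. Every pair $(q,y)$ satisfies
$$c\ge J(\rho)\ge J(r)+\lambda(\rho-r).$$
By (4), $F_\lambda(q)\le(\lambda r-J(r))v$. Taking $y=q$ above shows that $\lambda r-J(r)\ge0$. Hence $\sum_iw_iF_\lambda(q_i)\le\lambda\epsilon-sJ(r)$, and Lemma 2 gives $P_l\le e^{-nsJ(r)}$.

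Next, let $T$ be the set of observed outcomes, so that $|T|\le n$. Since $1/q_i-1\ge e^{nw_i}-1>nw_i$, the Cauchy–Schwarz inequality gives
$$\mathbb E[Y]-Y\le\sum_{i\in T}w_iq_i\le\underline\sigma\Big(\sum_{i\in T}\frac{w_iq_i}{1-q_i}\Big)^{1/2}<\underline\sigma\sqrt{|T|/n}\le\underline\sigma.$$
This proves Theorem 2(I).

### 6.2. The Asymptotic Bound

If $r_0>1$, then $\eta_l\sim sJ(r)$ and part (I) suffices. For $r_0\le1$ we use the threshold $a=L+\log L$, for which $a\sim L$ and $e^{-a}=s/L$.

*Suppose that $r_0<1$.* Put $\beta=\log(1/(1-r))$ and $\lambda=\beta/a\to0$. The function
$$\Phi(x)=\int_0^\lambda(1-e^{-tx})\,dt$$
is increasing and concave, with $\Phi(0)=0$ and $\Phi(a)=(\beta-r)/a$. The denominator in the integral (4) is at least $1-tqx\ge1-\lambda$. Hence $F_\lambda(q)\le v\Phi(x)/(1-\lambda)$.

For $x\le a$ we have $v\Phi(x)\le v\Phi(a)$. For $x>a$ we have $v\Phi(x)\le e^{-x}(x/a)\Phi(a)\le e^{-a}\Phi(a)$. Therefore
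$$\lambda\epsilon-\sum_iw_iF_\lambda(q_i)\ge\frac sa\Big[\beta r-\frac{1+1/L}{1-\lambda}(\beta-r)\Big].$$
Now $\beta r-(\beta-r)=h(-r)$, and $\beta-r=O(r^2)=O(h(-r))$. So the right-hand side is $(1-o(1))\eta_l$, and Lemma 2 applies.

*Suppose that $r\to1$ with $r<1$.* Since $P_l$ is non-increasing in $\epsilon$, we may apply the previous case at the deviation size $(1-\delta)s$ and let $\delta\downarrow0$.

*Suppose that $r\to1$ with $r\ge1$.* By Lemma 4, eventually $\eta_l=s/L+\kappa(r-1)s$. Fix $\delta\in(0,1)$, put $\lambda=(1-\delta)\kappa$, and define
$$G(q)=\lambda-\frac{F_\lambda(q)}v=\min_{0\le y\le q}\{c-\lambda(\rho-1)\}.$$
The expression in braces is positive for $\rho>1$ because $\lambda<\kappa$. It is positive for $\rho\le1$ because $c$ vanishes only when $\rho=0$. Thus $G$ is positive and continuous on $(0,1)$.

As $q\to1$, the integral in (4) shows that $G(q)\to\lambda$. As $q\to0$, we have $F_\lambda(q)=\lambda q-(1+o(1))q/x$, so $G(q)\sim1/x$. It follows that, for large $a$,
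$$G(q)\ge\gamma:=(1-\delta)/a\qquad\text{for all }q\ge e^{-a}.$$
Using only $G>0$ for the smaller values of $q$, we get $F_\lambda(q)\le(\lambda-\gamma)v+\gamma e^{-a}$ for all $q$. Since eventually $\lambda>\gamma$,
$$\lambda\epsilon-\sum_iw_iF_\lambda(q_i)\ge\lambda(r-1)s+\gamma s(1-1/L)=(1-\delta-o(1))\eta_l.$$
Apply Lemma 2 and let $\delta\downarrow0$.

### 6.3. The Extremal Distributions

Assume (N). In Cases 1 and 2 we use Lemma 3 with the minus sign, $z=\mathbb E[Y]-\epsilon$ and $\eta=\eta_l$. In both cases (N) gives $n\eta_l\to\infty$.

**Case 1: $r_0<1$.** Let $w$ be uniform on $M=\lfloor n/L\rfloor$ outcomes. Take $\xi=r\sqrt s$, so that $\xi^2/\eta_l\ge L$ by (2). Both $L\xi$ and $L^2/n$ are $o(r)$, so (7) gives
$$\mathbb E[Y]=s+o(\epsilon),\qquad \pi:=e^{-t/M}=s+o(\epsilon).$$

Fix $\delta>0$ with $(1+\delta)r_0<1$, and use the common target $y=s-(1+\delta)\epsilon$. Then $\Delta\sim\delta\epsilon$, and $B\le s/M=o(\Delta^2)$ by (N). Moreover,
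$$D=M\int_y^\pi\frac{u-y}{u(1-u)}\,du\le\frac{M\pi}{1-\pi}\,h\Big(\frac y\pi-1\Big)\sim\frac{ns}L\,h(-(1+\delta)r).$$
The ratio $h(-(1+\delta)r)/h(-r)$ converges, and its limit tends to one as $\delta\downarrow0$. Lemma 3 gives the claim.

**Case 2: $1\le r_0<\infty$.** If $r<1$, replacing $\epsilon$ by $s$ does not increase $P_l$, preserves (N), and changes $\eta_l$ by a factor $1+o(1)$. So assume $r\ge1$. Condition (N) now reads $ns/L\to\infty$.

We first describe a general construction. Fix finitely many pairs $(p_j,y_j)$ with $0\le y_j<p_j<1$, and denote their values of $\rho$ and $c$ by $\rho_j$ and $c_j$. Let $\theta_j\ge0$ be numbers, possibly varying along the sequence, whose sum $\theta$ is less than one and bounded away from one. The distribution has two parts.

- *Light outcomes.* For each $j$, take $K_j$ outcomes of weight $\omega_j$, where
$$\omega_j=1-p_j^{1/n}\sim\frac{\log(1/p_j)}n,\qquad K_j=\Big\lfloor\frac{\theta_js}{\omega_jp_j(1-p_j)}\Big\rfloor.$$
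Each is missed with probability exactly $p_j$ and receives the target $y_j$. The total light mass is $m=O(s)$.
- *Heavy outcomes.* Put $L'=\log\frac1{(1-\theta)s}=L+O(1)$. Divide the mass $1-m$ equally among $M=\lfloor n(1-m)/L'\rfloor$ outcomes, each with target $0$.

A heavy outcome has weight $\omega$ with $L'\le n\omega\le L'+O(L^2/n)$. It is therefore missed with a probability that is at most $(1-\theta)s$ and at least $(1-\theta)s(1-O(L^2/n))$. In particular,
$$\underline\sigma^2\le\theta s+(1-\theta)s=s.$$

The error terms $sm$, $sL^2/n$ and $1/n$ are all $o(s/L)$. Consequently
$$\Delta=s\Big(1-\theta+\sum_j\theta_j\rho_j-r\Big)-o(s/L),\qquad B=O(\theta s/n).\tag{9}$$

Take $\xi=s^{1/4}$. Then $\xi^2/\eta_l\to\infty$, because $\eta_l=O(s)$. Also $e^{-t\omega}\le(1+o(1))s$ and $e^{-t\omega_j}\to p_j$. Since $M\le n/L$,
$$D\le(1+o(1))\,ns\Big(\frac1L+\sum_j\theta_jc_j\Big).\tag{10}$$

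It remains to choose the light outcomes. Fix $\delta>0$.

If $r_0>1$, continuity of $J$ at $r_0$ provides a fixed family with $\sum_j\theta_j\rho_j>r_0$ and $\sum_j\theta_jc_j\le(1+\delta)J(r_0)$. Shrinking the $\theta_j$ slightly ensures $\theta<1$. By (9), $\Delta$ is at least a constant multiple of $s$, and $B/\Delta^2=O(1/(ns))\to0$. By (10), $D\le(1+\delta+o(1))n\eta_l$.

If $r_0=1$, put $g=\eta_l/s=1/L+\kappa(r-1)\to0$. Use the single pair $(q_*,y_*)$, with
$$\theta=\frac{r-1+\delta g}{r_*-1}=O(g).$$
By (9), $\Delta\sim\delta sg$ and $B/\Delta^2=O(1/(nsg))\to0$. Since $c(q_*,y_*)=\kappa(r_*-1)$, inequality (10) gives $D\le(1+\kappa\delta+o(1))n\eta_l$.

In both situations, apply Lemma 3 and let $\delta\downarrow0$.

**Case 3: $r\to\infty$.** Fix $\delta>0$ with $(1+\delta)\limsup\epsilon^2/s<1$, and put
$$p=1-\frac1{(1+\delta)r},\qquad\omega=1-p^{1/n},\qquad K=\Big\lceil\frac\epsilon{\omega p}\Big\rceil.$$
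Then $n\omega\sim1/((1+\delta)r)$ and $K\sim(1+\delta)n\epsilon^2/s\to\infty$. Hence $K\omega\sim\epsilon$, and eventually $K<n$.

Take $K$ outcomes of weight $\omega$ and one outcome of weight $1-K\omega$. Then $\mathbb E[Y]\ge K\omega p\ge\epsilon$. Since $n\to\infty$ and $K\omega=O(\sqrt s)$,
$$\underline\sigma^2\le K\omega p(1-p)+(K\omega)^n=\frac{(1+o(1))s}{1+\delta}\le s.$$

Suppose that each light outcome is drawn exactly once and that the other $n-K$ draws give the large outcome. Then $Y=0\le\mathbb E[Y]-\epsilon$. Using $n!/(n-K)!\ge(n!)^{K/n}\ge(n/e)^K$, this event has probability
$$\frac{n!}{(n-K)!}\,\omega^K(1-K\omega)^{n-K}\ge\Big(\frac{n\omega}e\Big)^Ke^{-2nK\omega}=e^{-(1+o(1))K\log r}.$$
By Lemma 4, $K\log r\sim(1+\delta)nsr^2\log r\sim(1+\delta)n\eta_l$. Letting $\delta\downarrow0$ completes the proof of Theorem 2. ∎

### 6.4. Proof of Theorem 3

The probability is zero unless $\mathbb E[Y_S]\ge\epsilon$. In that case
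$$\sum_{i\in S}w_iq_i\ge r\sum_{i\in S}w_iq_i(1-q_i),$$
so some $i\in S$ has $q_i\ge1-1/r$. By (1), $n\tau\le\log\frac r{r-1}$. All weights in $S$ are therefore at most $\alpha=\frac An\log\frac r{r-1}$, and
$$\sum_{i\in S}w_i^2v_i\le\alpha s\le\alpha\epsilon.$$
Bernstein's inequality applies by Lemma 1, and it gives the exponent $\epsilon^2/(2\alpha\epsilon+2\alpha\epsilon/3)=3\epsilon/(8\alpha)$. ∎

## 7. Comparison with Earlier Bounds on the Missing Mass

**Almost linear exponents.** As $\epsilon\to0$, the exponents claimed in Theorem 2 of Khanloo (2014), in Khanloo and Haffari (2015) and in Khanloo (2015) are asymptotic to $Cn\epsilon/\log(1/\epsilon)$. The constants are $C=3/8$, $3/10$ and $2\log2-1$ respectively. By Corollary 1, all three fail for both tails as distribution-free statements. Under the additional hypothesis $\underline\sigma^2\le\epsilon$ they have the right order, and the last constant is optimal for upper deviations.

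The error in Khanloo (2014) concerns the weights below the threshold $a/n$. For upper deviations they are discarded, which can only lower $Y$. For lower deviations they are controlled by the estimate $q_i\le e^{-a}$, which is guaranteed only above the threshold. Theorem 3 exposes a further obstacle. For lower deviations just beyond $s$, no such mixture with weights in $[\tau,2\tau]$ and weighted variance at most $s$ is as poorly concentrated as the worst case.

**Distribution-dependent bounds.** These can be better than ours for a particular distribution, so we compare their guarantees over the class $\underline\sigma^2\le s$. We take $r$ fixed and assume (N).

For lower deviations, McAllester and Ortiz (2003) and Ben-Hamou et al. (2017, Proposition 3.7) give the exponent $\epsilon^2/(2V^-)$ with $V^-=\sum_iw_i^2e^{-nw_i}$. The uniform distribution of Section 5.2 has $V^-\sim sL/n$, so the guarantee over the class is at most $(1+o(1))nsr^2/(2L)$. The exponent in Theorem 2 is twice as large at $r=1$, and larger by a factor of order $L$ for every $r>1$.

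That proposition, and Corollary 2 of Skorski (2020), are also stated with $\sum_iw_i^2v_i$ in place of $V^-$. This variant does not hold in general, since in Case 3 above it would give an exponent of order $nsr^3$.

For upper deviations, Theorem 3.9 of Ben-Hamou et al. (2017) has the variance factor $2n^{-2}\sum_i\mathbb P(\mathrm{Poisson}(nw_i)\ge2)$. On the same uniform distribution this is asymptotic to $2/(nL)$, which gives an exponent $O(n\epsilon^2L)$. Theorem 1 improves on it by a factor of order at least $1/(sL^2)$. Inequality (5) starts from their termwise estimate. We add the reduction to $\underline\sigma^2$ and the proof that the result is optimal.

## 8. Future Work

Our exponents are exact to first order as $s\to0$. We have not determined them for fixed $s$, nor in the boundary ranges $\epsilon\to1$ for upper deviations and $\epsilon/\sqrt s\to1$ from below for lower deviations. It would also be interesting to know the largest $s$ for which weights on two different scales are needed in the lower tail.

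## Appendix

### A. Proof of Lemma 4

(a) Monotonicity is immediate, and convexity follows by mixing two families. The value $\rho(q,0)=1/(1-q)$ ranges over $(1,\infty)$, so $J$ is finite. As $q\to0$ we have $c(q,0)\sim1/x\to0$, so $J$ vanishes on $[0,1]$.

(b) The functions $u\mapsto\mathrm{kl}(q-u\|q)$ and $u\mapsto v\,h(u/v)$ vanish at zero, together with their first derivatives. Their second derivatives satisfy
$$\frac1{(q-u)(1-q+u)}\ge\frac1{v+u}.$$
This proves the first inequality below, and $y\ge0$ gives the second:
$$c\ge\frac{h(\rho)}x,\qquad \rho-1\le\frac q{1-q}\le\frac1x.\tag{11}$$
Thus $c\ge(\rho-1)_+h(\rho)$. The right-hand side is convex and non-decreasing in $\rho\ge0$ and vanishes at zero. Jensen's inequality now gives $J(r)\ge(r-1)h(r)$.

For the upper bound, use the single pair $(1-1/r,\,0)$. It has $\rho=r$, $\mathrm{kl}=\log r$, $v=(r-1)/r^2$ and $x\ge1/r$.

(c) For $\rho>1$, convexity gives $h(\rho)\ge\rho\,h(1)$. By (11),
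$$\frac c{\rho-1}\ge\frac{h(1)\,\rho}{(\rho-1)\,x}.$$
The right-hand side tends to infinity, uniformly in $y$, as $q\to1$. It also does so as $q\to0$, because $(\rho-1)x\le qx/(1-q)$. Finally, it tends to infinity as $\rho\downarrow1$ with $q$ in a compact subset of $(0,1)$. The positive continuous function $c/(\rho-1)$ therefore attains its infimum, and $\kappa>0$.

Every pair satisfies $c\ge\kappa(\rho-1)$, so $J(r)\ge\kappa(r-1)$. Equality holds at $r=1$ by (a), and at $r=r_*$ by using the pair $(q_*,y_*)$. Convexity gives equality on $[1,r_*]$. ∎

### B. Standard Inequalities

The following facts can be found in Boucheron, Lugosi and Massart (2013, Chapter 2).

**[Bennett's lemma]** If $Z\le1$ has mean zero and variance $v$, then $\log\mathbb E[e^{uZ}]\le v(e^u-1-u)$ for all $u\ge0$.

**[Bernstein]** If the variables $Z_i\le\alpha$ are independent and centered, and their variances sum to at most $V$, then
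$$\mathbb P\Big(\sum_iZ_i\ge\epsilon\Big)\le\exp\Big(-\frac{\epsilon^2}{2V+2\alpha\epsilon/3}\Big).$$
The proof uses independence only through the product bound in Lemma 1.

**[Poisson tails]** If $N$ is Poisson with mean $t$ and $u>0$, then
$$\mathbb P(N\le t-u)\le e^{-u^2/(2t)},\qquad \mathbb P(N\ge t+u)\le e^{-u^2/(2t+2u/3)}.$$
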